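# The Price of Low Precision: Query Complexity of Ill-Conditioned Convex Optimization with Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods minimize a smooth, strongly convex function of $d$ variables with $O(d\log\kappa)$ gradient queries, where $\kappa$ is the condition number. Their analysis needs gradients accurate to about $\log\kappa$ bits. Gradient descent tolerates a constant relative error, but its cost is polynomial in $\kappa$. We determine the tradeoff between these extremes. For relative error $\alpha\le 1/2$ and $\log_2^3\kappa\le d\le\kappa$, the optimal number of queries is

$$d^{\,\Theta\left(1+\log\kappa/\log(d/\alpha)\right)}.$$

The upper bound is deterministic, and the lower bound holds for all randomized algorithms. Consequently, $\Theta(\log\kappa)$ bits of relative precision are necessary and sufficient for a query count polynomial in $d$ and $\log\kappa$. The same threshold holds for independent unbiased errors, whose complexity at constant $\alpha$ is $\exp(\Theta(\sqrt{\log d\,\log\kappa}))$. Quadratics are much easier: a constant number of bits allows $O(d\log(d\kappa))$ queries.

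## 1 Introduction

Gradients in machine learning are often quantized, compressed, or produced by an inexact inner solver. The resulting error typically scales with the gradient itself. The standard model for this is an oracle whose answer $g$ satisfies $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$ (Polyak, 1987). We call $\log_2(1/\alpha)$ the number of bits of precision.

Recent work on this model studies dimension-free rates, and in particular how much error acceleration can tolerate (Gannot, 2022; Kornilov et al., 2023; Vasin et al., 2025; Vasin and Gasnikov, 2026). Such rates are necessarily polynomial in $\kappa$. For badly conditioned problems one would prefer a method that learns the geometry of the objective, as cutting-plane methods do, and pays only for $\log\kappa$. The known guarantees for those methods require $\alpha$ to be polynomially small in $\kappa$.

This raises a basic question. Does an ill-conditioned problem require high-precision gradients, or can a better algorithm reach $\mathrm{poly}(d,\log\kappa)$ queries with a few bits? To our knowledge, neither such an algorithm nor an impossibility result was known.

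We answer this question through three results.

1. We prove that every randomized algorithm needs $d^{\Omega(1+\log\kappa/\log(d/\alpha))}$ queries when $\log_2^3\kappa\le d\le\kappa$. This holds even with exact arithmetic and unlimited memory.
2. We give a deterministic algorithm that matches the bound up to a constant factor in the exponent. We also obtain matching bounds for unbiased errors.
3. We show that on quadratics the cost of low precision is only linear in $\log\kappa/\log(1/\alpha)$. The lower bound therefore cannot be proved with quadratics.

Section 2 sets up the problem and reviews earlier work. Section 3 constructs the hard functions, Section 4 gives the algorithms, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Background and related work

### 2.1 Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use two classical facts.

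**Moreau envelopes** (Moreau, 1965). For differentiable convex $h$ and $\lambda>0$, let

$$h_\lambda(y)=\min_x\Big\{h(x)+\tfrac\lambda2\|x-y\|^2\Big\}.$$

This function is convex and $\lambda$-smooth, and has the same minimizers as $h$. If $z$ attains the minimum, then $\nabla h_\lambda(y)=\lambda(y-z)=\nabla h(z)$. If $h$ is $\mu$-strongly convex, then $h_\lambda$ is $(1/\mu+1/\lambda)^{-1}$-strongly convex.

**Centroid cuts** (Grünbaum, 1960). A halfspace whose boundary passes through the centroid of a convex body contains between a $1/e$ and a $1-1/e$ fraction of its volume.

### 2.2 Optimization with relative gradient error

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$ and $\kappa=L/\mu\ge2$. An algorithm knows $d,\mu,L,\alpha$ and learns about $f$ only through gradient queries at points of its choice. We consider two kinds of oracle.

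- An **$\alpha$-oracle** returns any $g$ with $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$.
- An **unbiased $\alpha$-oracle** uses fresh randomness on each call, with $\mathbb E g=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\alpha^2\|\nabla f(x)\|^2$.

A point $\hat x$ is an **$\varepsilon$-solution** if $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. Let $N(d,\kappa,\alpha)$ be the smallest query budget with which some randomized algorithm finds a $\frac12$-solution with probability at least $2/3$, for every $f$ and every $\alpha$-oracle. Define $N_{\rm unb}(d,\kappa,\alpha)$ in the same way for unbiased oracles. Our bounds involve

$$\Lambda=\frac{\log\kappa}{\log(d/\alpha)},\qquad \Sigma=\sqrt{\frac{\log\kappa}{\log d}}.$$

### 2.3 Gradient descent and cutting planes

For $\alpha\le1/2$, the step $x\mapsto x-\frac{2}{9L}g$ decreases $f$ by at least $\|\nabla f(x)\|^2/(18L)$. Gradient descent therefore finds an $\varepsilon$-solution in $O(\kappa\log(\kappa/\varepsilon))$ queries (Polyak, 1987).

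With exact gradients, the center-of-gravity method needs $O(d\log(\kappa/\varepsilon))$ queries (Levin, 1965; Newman, 1965). Relative error can tilt each cut by an angle of about $\alpha$. Once the localization set has aspect ratio above $1/\alpha$, a cut across its thin direction may exclude nothing.

### 2.4 Related work

**Relative error.** Gannot (2022) and Kornilov et al. (2023) show that acceleration survives polynomially small $\alpha$. Vasin et al. (2025) obtain $\tilde O(\sqrt\kappa+\alpha\kappa)$ queries for $\alpha\le1/3$, and Tyurin et al. (2026) report improved bounds without strong convexity. The closest lower bound is due to Vasin and Gasnikov (2026), who show that $\alpha=\Omega(1/\log\kappa)$ degrades the accelerated rate. It applies to linear-span methods and uses quadratics. Our unbiased model is the strong growth condition (Vaswani et al., 2019), which covers unbiased quantization of a full gradient (Alistarh et al., 2017).

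**Inexact cutting planes.** The weak-oracle theory of Grötschel et al. (1988) lets the precision grow with the conditioning of the problem. Marsden et al. (2025) study additive stochastic noise. Obozov and Gasnikov (2026) give matching query bounds for exact oracles across dimensions, and also analyze noisy cuts. Our upper bound uses the accuracy certificates of Nemirovski et al. (2010). It places them inside an inexact proximal scheme, a device familiar from Catalyst (Lin et al., 2018).

**Chains and recursion.** Our basic building block is a chain of random hidden directions with a flat zone around the origin, as in Woodworth and Srebro (2016) and Carmon et al. (2020). Recursive cutting-plane methods and nested lower bounds also appear in memory-constrained optimization (Blanchard et al., 2023; Blanchard, 2024). The new ingredient here is a way to place a tree of far more than $d$ chains inside one convex function, so that relative error forces an algorithm to traverse the tree.

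**Quasi-Newton updates.** Our method for quadratics combines the update of Broyden (1965) with space dilation (Shor, 1985). As $\alpha\to0$ it becomes a projected Broyden update of the kind studied by Gay and Schnabel (1978). Damping an update to avoid singularity follows Moré and Trangenstein (1976).

## 3 The lower bound

The construction has four steps.

1. We define a chain of $t$ hidden vectors, with gates that detect how far a point has advanced along it.
2. We attach a new chain to every gate, to depth $p$, while preserving convexity.
3. We rescale the variables so that an unfinished chain masks the next vector of its parent.
4. We draw the vectors at random, so that each query uncovers at most one.

Throughout, $t\ge200$ and $p\ge1$ are integers.

### 3.1 A gated chain

Fix a smooth nondecreasing function $\beta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi(r)=\int_{-\infty}^r\beta(r'-3)\,dr'$. Thus $\psi$ is convex, vanishes for $r\le3$, and has slope $1$ for $r\ge4$.

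Let $v_1,\dots,v_t$ be pairwise orthogonal vectors, each of norm $1$ or $0$. Write $\ell_j=\ell_j(y)=\langle v_j,y\rangle$ and $\ell_0=4t+1$. For a radius $R$, define

$$\Gamma(y)=5t^2\sum_{j=1}^t\psi(\ell_{j-1}-\ell_j),\qquad G(y)=\beta\Big(2-\frac{\|y\|}R\Big)\Gamma(y).$$

For $1\le j\le t-1$, define the gate

$$A_j(y)=\beta\Big(3-\frac{\|y\|}R\Big)\,\beta(2\ell_j-3)\prod_{l>j}\big(1-\beta(2\ell_l-2)\big).$$

**Lemma 3.1.** *There are absolute constants $C_0,C_1$ such that the following hold with $R=C_0t^3$ and $M=C_1t^6\ge3R$.*

*(a) The functions $G$ and $A_j$ are smooth and vanish for $\|y\|\ge3R$. Their values, gradients and Hessians have norm at most $M$. The gates take values in $[0,1]$, and at most one is nonzero at any point.*

*(b) $\nabla^2G\succeq-\frac14I$.*

*(c) If all $v_j$ have norm $1$, then $\|y+\nabla G(y)\|\ge2$ whenever $\|y\|\ge R$ or $\ell_t(y)\le1$.*

By (c), the gradient of $\frac12\|y\|^2+G(y)$ stays large until $y$ correlates with the last vector of the chain.

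### 3.2 Nesting the chains

Consider the complete $(t-1)$-ary tree with levels $1,\dots,p$. The children of node $a$ are $(a,1),\dots,(a,t-1)$. The variable is $u=(u_1,\dots,u_p)$, with one block $u_i\in\mathbb R^{tm}$ for each level, where

$$m=\lceil32R^2\ln(20t^{2p})\rceil.$$

Split $\mathbb R^{tm}$ into $t$ groups of $m$ coordinates. Each node $a$ has vectors $v_{a,1},\dots,v_{a,t}$, where $v_{a,j}$ has entries $\pm m^{-1/2}$ on group $j$ and zeros elsewhere. These vectors are orthonormal, and they define functions $G_a$ and $A_{a,j}$.

Set $\rho=1/(48pM^2)$ and $\delta=\rho/(6M)$. Each node has a *scale* $s_a(u)\ge0$, and the root has scale $1$. For a node $a$ at level $i$ with $s_a>0$, put

$$s_{(a,j)}=\delta\,s_a\,A_{a,j}(u_i/s_a),\qquad T_a=s_a^2\,G_a(u_i/s_a).$$

Both quantities are zero when $s_a=0$. We call $a$ *active* at $u$ if $s_a(u)>0$. Finally, let

$$F(u)=\tfrac12\|u\|^2+\sum_aT_a(u).$$

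A gate controls the size of the child's chain, rather than multiplying that chain by a weight. This matters because a partly open gate then produces a smaller copy of the same problem, which is no easier to solve.

**Lemma 3.2.** *The following hold even if some vectors are replaced by zero.*

*(a) $F$ is $\frac12$-strongly convex and $2M$-smooth.*

*(b) At most one node per level is active at any point. If $a$ is inactive, then $\nabla T_a=0$.*

*(c) If $a$ is active at level $i$, then block $i$ of $\nabla T_a$ equals $s_a\nabla G_a(u_i/s_a)$. The later blocks vanish, and the earlier blocks have total norm at most $s_a/p$. In particular, $\|\nabla T_a\|\le2Ms_a$.*

### 3.3 Masking the next vector

So far the function is well conditioned. We now make each level much steeper than its parent:

$$f(x)=F(x_1,Kx_2,\dots,K^{p-1}x_p),\qquad K=\frac{4pM}{\alpha\delta}=\frac{1152\,p^2M^4}{\alpha}.$$

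The condition number of $f$ is at most $4MK^{2(p-1)}$.

We order all the vectors by a depth-first traversal. The list of a leaf $a$ is $v_{a,1},\dots,v_{a,t}$. The list of any other node is

$$v_{a,1},\ \mathrm{list}(a,1),\ v_{a,2},\ \mathrm{list}(a,2),\ \dots,\ \mathrm{list}(a,t-1),\ v_{a,t}.$$

The *index* of a vector is its position in the list of the root. Let $f^{(q)}$ be the function obtained by replacing every vector of index greater than $q$ by zero.

A vector $v$ at level $i$ is *exposed* at $x$ if $|\langle v,x_i\rangle|>\|x_i\|/(4R)$. Let $q(x)$ be one plus the largest index exposed at $x$, with $q(x)=1$ if none is exposed.

**Lemma 3.3.** *The map that sends $x$ to $\nabla f^{(q)}(x)$ with $q=q(x)$ is an $\alpha$-oracle for $f$.*

The reason is that whenever the true gradient depends on a removed vector, an unfinished child chain is active. The gradient of that child is large enough to cover the discrepancy.

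### 3.4 Counting queries

**Proposition 3.4.** *Suppose $d\ge ptm$ and $\kappa\ge4MK^{2(p-1)}$. For every randomized algorithm that makes at most $(t-1)^p/100$ queries, there are a function and an $\alpha$-oracle on which it finds a $\frac12$-solution with probability at most $1/10$.*

Taking $t$ to be a small power of $d$ gives the lower bound.

**Theorem 3.5.** *There are absolute constants $c>0$ and $d_0$ such that, for $d_0\le d\le\kappa$ and $0<\alpha<1$,*

$$N(d,\kappa,\alpha)\ge d^{\,c(1+\min\{\Lambda,\,d^{1/3}\})},\qquad N_{\rm unb}(d,\kappa,\alpha)\ge d^{\,c(1+\min\{\Lambda,\,\Sigma,\,d^{1/3}\})}.$$

*The second bound holds for the specific oracle $\nabla f(x)+\alpha\|\nabla f(x)\|\xi$, where $\xi$ is uniform on the unit ball.*

## 4 Algorithms

### 4.1 Nested envelopes

We lower the condition number in stages by taking repeated Moreau envelopes. Each stage simulates an oracle for the next envelope. The difficulty is that even a constant-factor loss of precision per stage would compound. The next lemma makes the loss second order.

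**Algorithm 1: one query to the envelope $h_\lambda$.**

*Input:* a point $y$, and an $\eta$-oracle for a convex, $Q\lambda$-smooth function $h$.

1. Query $y$ to obtain $g_0$. If $g_0=0$, return $0$.
2. Let $S_0$ be the ball of radius $2\|g_0\|/\lambda$ around $y$. Set $\theta=\eta^3/(432Q^2)$ and $T=\lceil3d\ln(1/\theta)\rceil$.
3. For $k=1,\dots,T$:
   - Query the centroid $x_k$ of $S_{k-1}$ to obtain $g_k$, and set $e_k=g_k+\lambda(x_k-y)$.
   - If $e_k=0$, leave the loop. Otherwise set $S_k=\{x\in S_{k-1}:\langle e_k,x-x_k\rangle\le0\}$.
4. Choose a probability vector $w$ minimizing $\max_{x\in S_0}\sum_kw_k\langle e_k,x_k-x\rangle$.
5. Return $\lambda\big(y-\sum_kw_kx_k\big)$.

The noisy cuts may discard the true proximal point. The analysis uses only the weights in step 4, which certify an inequality on all of $S_0$.

**Lemma 4.1.** *If $Q\ge1$ and $\eta Q\le1/2$, then Algorithm 1 is an $\eta(1+4\eta Q)$-oracle for $h_\lambda$. It makes $O(d\log(1/\eta))$ queries.*

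Applying the lemma recursively with $Q=\alpha^{-1/2}$ gives an upper bound in every dimension.

**Theorem 4.2.** *If $\alpha\le(12\lceil\log_2\kappa\rceil)^{-2}$ and $0<\varepsilon\le1/2$, then a deterministic algorithm finds an $\varepsilon$-solution from any $\alpha$-oracle using at most*

$$\big(Cd\log(1/\alpha)\big)^{\lceil2\log\kappa/\log(1/\alpha)\rceil}\log(1/\varepsilon)$$

*queries.*

Combining this with Theorem 3.5 yields our main result.

**Theorem 4.3.** *For $d\ge d_0$, $\log_2^3\kappa\le d\le\kappa$ and $0<\alpha\le1/2$,*

$$N(d,\kappa,\alpha)=d^{\,\Theta(1+\Lambda)},\qquad N_{\rm unb}(d,\kappa,\alpha)=d^{\,\Theta(1+\min\{\Lambda,\Sigma\})},$$

*with absolute implied constants.*

**Corollary 4.4.** *Let $\alpha=2^{-b(\kappa)}$ with $b(\kappa)\ge1$. In either oracle model, the query complexity is bounded by a fixed polynomial in $d$ and $\log\kappa$, for all $d$ and $\kappa$, if and only if $b(\kappa)=\Omega(\log\kappa)$.*

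### 4.2 Quadratics

Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$. Its gradient is $Wz$, where $z=(x,1)$ and $W=[H,\,-Hx^*]$. We maintain an estimate of $W$ and always query the point where the estimated gradient vanishes. The oracle's error is then proportional to the error of our own estimate, so every answer is informative.

**Algorithm 2: quadratics with low-precision gradients.**

1. Query $0$ to obtain $g$. If $g=0$, return $0$. Otherwise rescale $x$ and $f$ so that $L=1$ and $2\|g\|/\mu=1$.
2. Set $W_0=[I_d,0]$ and $P_0=I_{d+1}$.
3. For $k=0,\dots,T-1$, let $z_k=(x_k,1)$ solve $W_kz_k=0$, and query $x_k$ to obtain $g_k$. With $\pi_k=z_k^\top P_kz_k$, set
$$W_{k+1}=W_k+\frac{\theta_k}{\pi_k}\,g_kz_k^\top P_k,\qquad P_{k+1}=P_k-\frac{1-\alpha}{\pi_k}\,P_kz_kz_k^\top P_k.$$
Here $\theta_k\in\{1,\,1/(1+\sqrt\alpha)\}$ is chosen to keep the left $d\times d$ block of $W_{k+1}$ invertible.
4. Return the $x_k$ that minimizes $\|g_k\|/\|z_k\|$.

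**Theorem 4.5.** *For quadratic $f$, $0<\alpha\le1/2$ and $0<\varepsilon\le1/2$, Algorithm 2 finds an $\varepsilon$-solution from any $\alpha$-oracle with*

$$T=O\Big(d\Big(1+\frac{\log(d\kappa/\varepsilon)}{\log(1/\alpha)}\Big)\Big).$$

### 4.3 Query and compute costs

Algorithm 2 uses $O(d^2)$ memory and, by the Sherman–Morrison formula, $O(d^2)$ arithmetic operations per query. Algorithm 1 uses exact centroids, and we claim only its query bound. Table 1 collects the results.

**Table 1.** Queries needed for a $\frac12$-solution when $\log_2^3\kappa\le d\le\kappa$.

| Objective and oracle | Constant $\alpha\le1/2$ | Any $\alpha\le1/d$ |
|---|---|---|
| Quadratic, worst-case error | $O(d\log\kappa)$ | $O(d(1+\Lambda))$ |
| General, worst-case error | $\kappa^{\Theta(1)}$ | $d^{\Theta(1+\Lambda)}$ |
| General, unbiased error | $\exp(\Theta(\sqrt{\log d\,\log\kappa}))$ | $d^{\Theta(1+\min\{\Lambda,\Sigma\})}$ |

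## 5 Conclusion

Under relative gradient error, logarithmic dependence on the condition number requires logarithmically many bits. With fewer bits, each factor of $d/\alpha$ in the condition number multiplies the query cost by a power of $d$. For quadratics, each factor of $1/\alpha$ only adds $O(d)$ queries.

Three questions remain. The constants in our upper and lower exponents are far apart. For $d<\log_2^3\kappa$, Theorems 3.5 and 4.2 need not match. Finally, our lower bound concerns error measured in norm. It does not cover an oracle with small relative error in every coordinate separately, which reveals the exact sign of each partial derivative.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 3.1

The function $\Gamma$ is convex and nonnegative. Each partial derivative with respect to $\ell_j$ lies in $[-5t^2,5t^2]$, so $\|\nabla\Gamma\|\le5t^{5/2}$. Also $\|\nabla^2\Gamma\|\le Ct^2$ and $\Gamma(0)\le25t^3$. Hence $\Gamma\le Ct^3R$ on the ball of radius $2R$.

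The cutoff $\chi(y)=\beta(2-\|y\|/R)$ has $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. The product rule gives

$$\|\nabla G\|\le Ct^3,\qquad\|\nabla^2G-\chi\nabla^2\Gamma\|\le Ct^3/R,$$

with $C$ independent of $R\ge1$. Choose $C_0\ge1$ so that the first bound is at most $R/2$ and the second is at most $1/4$. This proves (b).

Each gate is a product of at most $t+1$ factors with values in $[0,1]$ and with first and second derivatives bounded by $C$. Its gradient and Hessian therefore have norm at most $Ct^2$. The bounds in (a) follow for large $C_1$. If $A_l(y)>0$, then $\ell_l>3/2$, so the factor $1-\beta(2\ell_l-2)$ vanishes in every $A_j$ with $j<l$. Thus at most one gate is nonzero.

For (c), if $\|y\|\ge R$ then $\|y+\nabla G(y)\|\ge R/2\ge2$. Otherwise $G=\Gamma$ near $y$. Telescoping gives, for every $j$,

$$\Big\langle\sum_{l\ge j}v_l,\;y+\nabla\Gamma(y)\Big\rangle=\sum_{l\ge j}\ell_l-5t^2\psi'(\ell_{j-1}-\ell_j).\tag{1}$$

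If $\ell_t\le1$, then $\ell_0-\ell_t\ge4t$, so some gap $\ell_{j-1}-\ell_j$ is at least $4$. Take the largest such $j$. For $l\ge j$ we have $\ell_l\le1+4(t-l)\le4t$, so the right side of (1) is at most $-t^2$. Since $\|\sum_{l\ge j}v_l\|\le\sqrt t$, we get $\|y+\nabla\Gamma(y)\|\ge t^{3/2}\ge2$. ∎

### A.2 Proof of Lemma 3.2

An active node has an active parent, and at most one gate of that parent is nonzero. So at most one node per level is active. The scale of a node at level $i$ depends only on $u_1,\dots,u_{i-1}$. Since $0\le s_{(a,j)}\le\delta s_a$, induction shows that every $s_a$ is continuous, and is smooth on the open set $\{s_a>0\}$.

**Derivatives of the scales.** Restrict to a line with unit direction $\xi=(\xi_1,\dots,\xi_p)$, and let primes denote derivatives along it. We claim that wherever $s=s_a>0$,

$$|s'|\le\rho,\qquad|ss''|\le\rho.\tag{2}$$

This is clear at the root. Assume it for $a$ at level $i$, and put $y=u_i/s$ and $\zeta=\xi_i-s'y$. For any smooth $\Phi$, direct differentiation gives

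$$(s\Phi(y))'=s'\Phi+\langle\nabla\Phi,\zeta\rangle,\qquad s\,(s\Phi(y))''=ss''\big(\Phi-\langle\nabla\Phi,y\rangle\big)+\zeta^\top\nabla^2\Phi\,\zeta.\tag{3}$$

Let $\Phi$ be $G_a$ or a gate. We may assume $\|y\|\le3R\le M$, since otherwise all terms vanish. Then $\|s'y\|\le\rho M\le1$ and $\|\zeta\|\le2$. The two expressions in (3) are therefore at most $3M$ and $6M$ in absolute value. Since $s_{(a,j)}=\delta sA_{a,j}(y)\le s$ and $6M\delta=\rho$, claim (2) holds for each child.

**Derivatives of the terms.** Write $T_a=s\cdot(sG_a(y))$. By (3),

$$T_a''=ss''\big(2G_a-\langle\nabla G_a,y\rangle\big)+2s'\,(sG_a(y))'+\zeta^\top\nabla^2G_a\,\zeta.$$

Using $|2G_a-\langle\nabla G_a,y\rangle|\le3M^2$ and $\|\zeta-\xi_i\|\le\rho M$, we obtain

$$\big|T_a''-\xi_i^\top\nabla^2G_a\,\xi_i\big|\le3M^2\rho+6M\rho+3M^2\rho\le\frac1{4p}.\tag{4}$$

Block $i$ of $\nabla T_a$ is $s\nabla G_a(y)$. The earlier blocks together equal $s(2G_a-\langle\nabla G_a,y\rangle)\nabla s$, whose norm is at most $3M^2\rho s\le s/p$. This proves (c).

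**Inactive points.** By (2) and continuity, $s_a$ is $\rho$-Lipschitz everywhere. Since $|T_a|\le Ms_a^2$, the term $T_a$ is differentiable with zero gradient wherever $s_a=0$. This proves (b). The bound $\|\nabla T_a\|\le2Ms_a$ shows that $\nabla T_a$ is continuous.

Along a line, $T_a'$ is continuous, vanishes on $\{s_a=0\}$, and has bounded derivative elsewhere. It is therefore Lipschitz, and $T_a''=0$ almost everywhere on $\{s_a=0\}$. Summing (4) over the at most $p$ active nodes and using Lemma 3.1, we find that almost everywhere on the line,

$$\tfrac12=1-\tfrac14-\tfrac14\le F''\le1+M+\tfrac14\le2M.$$

This proves (a). ∎

### A.3 Proof of Lemma 3.3

Fix $x$, the corresponding point $u$, and $q=q(x)$. Every vector of index at least $q$ is unexposed. For an active node $a$ at level $i$, write $y=u_i/s_a$. If $\|y\|\le3R$, every unexposed vector of $a$ satisfies $|\langle v,y\rangle|\le3/4$.

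**The scales are unchanged.** The factors $\beta(2\ell-3)$ and $\beta(2\ell-2)$ vanish for $\ell<1$. Replacing unexposed vectors by zero therefore leaves the gates of $a$ unchanged near $y$. This also holds when $\|y\|>3R$, where the gates vanish. By induction on the level, $f$ and $f^{(q)}$ have the same active nodes, and the scales of those nodes agree near $u$. Inactive nodes contribute nothing to either gradient.

**The first vector of an active node is kept.** This is clear for the root. If $a=(a',j)$ is active, then $\ell_j>3/2$ at its parent, so $v_{a',j}$ is exposed and has index at most $q-1$. The vector $v_{a,1}$ comes next in the list and has index at most $q$.

**Nodes that contribute an error.** Suppose that $\nabla T_a$ differs between the two functions, where $a$ is active at level $i$. Then $\|y\|\le2R$. A summand $\psi(\ell_{j-1}-\ell_j)$ can change only if $v_{a,j}$ is removed, which requires $j\ge2$. If $v_{a,j}$ is removed and $\ell_{j-1}\le2$, the summand vanishes near $y$ in both functions. Hence there is a $j\ge2$ such that

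$$\ell_{j-1}>2\qquad\text{and}\qquad\operatorname{index}(v_{a,j})\ge q+1.$$

The vector $v_{a,j-1}$ is exposed, so its index is at most $q-1$. The two vectors are not consecutive in the list, so $a$ is not a leaf.

Consider the child $e=(a,j-1)$. We have $\ell_l\le3/4$ for all $l\ge j$, so $A_{a,j-1}(y)=1$ and $s_e=\delta s_a$. The vector $v_{e,t}$ immediately precedes $v_{a,j}$. It has index at least $q$ and is unexposed. Lemma 3.1(c) therefore applies at $w=u_{i+1}/s_e$ and gives $\|w+\nabla G_e(w)\|\ge2$.

By Lemma 3.2, block $i+1$ of $\nabla F$ is $s_e(w+\nabla G_e(w))$ plus contributions from deeper active nodes. Those contributions have total norm at most $s_e$. Thus

$$\|\nabla f(x)\|\ge K^is_e=K^i\delta s_a.$$

On the other hand, in either function $\nabla T_a$ is supported on blocks $1,\dots,i$ and has norm at most $2Ms_a$. In the coordinates $x$, node $a$ therefore contributes an error of at most

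$$4Ms_aK^{i-1}\le\frac{4M}{K\delta}\|\nabla f(x)\|=\frac\alpha p\|\nabla f(x)\|.$$

Summing over the at most $p$ active nodes proves the lemma. ∎

### A.4 Proof of Proposition 3.4

If $d>ptm$, add $\frac12\|\cdot\|^2$ in the unused coordinates. Multiplying the objective and the oracle by a constant places the function in the class with the prescribed $\mu$ and $L$. Neither change affects the argument.

Draw all signs independently and uniformly, and use the oracle of Lemma 3.3. Fix the algorithm's internal randomness. Let $n\le(t-1)^p/100$ be its number of queries, and regard its output $\hat x$ as query $n+1$.

**At most one vector is uncovered per query.** Consider a modified run in which, at query $k$, the value $q(x)$ is computed using only the first $k-1$ vectors. The $k$-th answer then depends only on the first $k$ vectors. So the $k$-th query is independent of every vector of index at least $k$.

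By Hoeffding's inequality, each such vector is exposed at that query with probability at most $2\exp(-m/(32R^2))$. There are at most $t^p$ vectors and at most $t^p$ queries. By the choice of $m$, with probability at least $9/10$ none of these exposures occurs. On this event the modified run coincides with the real run, and no vector of index at least $n+1$ is exposed at $\hat x$.

The indices of consecutive root vectors differ by at least $(t-1)^{p-1}$. Hence the root vectors $v_j$ with $j\ge j_0=\lceil t/100\rceil+1$ are unexposed at $\hat x$.

**Location of the minimizer.** Let $\Gamma$ and $G$ belong to the root, and let $y^\circ$ minimize $\frac12\|y\|^2+\Gamma(y)$. The point $\sum_j(4t+1-3j)v_j$ has $\Gamma=0$ and norm at most $4t^{3/2}$. Thus $\|y^\circ\|\le4t^{3/2}$.

At $y^\circ$, identity (1) gives

$$5t^2\psi'(\ell_{j-1}-\ell_j)=\sum_{l\ge j}\ell_l\le\sqrt t\,\|y^\circ\|\le4t^2.$$

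Every gap is therefore less than $4$, and $\ell_j(y^\circ)\ge4(t-j)+1$.

By Lemma 3.2(c), the first block of the true minimizer satisfies $\|x_1^*+\nabla G(x_1^*)\|\le1$. Lemma 3.1(c) forces $\|x_1^*\|<R$, so $G=\Gamma$ near $x_1^*$. Strong convexity then gives $\|x_1^*-y^\circ\|\le1$.

The minimizer of $F$ has norm at most $2\|\nabla F(0)\|=10t^2\le K$. The remaining blocks of $x^*$ thus have total norm at most $1$, and

$$\|x^*\|\le4t^{3/2}+2.$$

**The output is far from the minimizer.** If $\|\hat x_1\|>3R$, then $\|\hat x-x^*\|\ge2R>\frac12\|x^*\|$. Otherwise $\ell_j(\hat x_1)\le1$ for all $j\ge j_0$. Since $t-j_0\ge0.98t$,

$$\|\hat x_1-y^\circ\|^2\ge16\sum_{j\ge j_0}(t-j)^2\ge\tfrac{16}3(0.98t)^3\ge(2.2)^2t^3.$$

It follows that $\|\hat x-x^*\|\ge2.2t^{3/2}-1>\frac12\|x^*\|$.

The algorithm thus succeeds with probability at most $1/10$ on average over the signs. The same bound holds for some fixed choice of signs. ∎

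### A.5 Proof of Theorem 3.5

Take $t=\lfloor d^{1/80}\rfloor$. For large $d$ and any $p\le d^{1/3}$,

$$ptm\le Cp^2t^8\le d,\qquad 4M\le\sqrt d\le\sqrt\kappa,\qquad1152\,p^2M^4\le d,\qquad\frac{(t-1)^p}{100}\ge d^{\,cp}.$$

To apply Proposition 3.4, it remains to ensure $K^{2(p-1)}\le\sqrt\kappa$. In both cases below we take $p=1+\lfloor X/32\rfloor$ for some $X\le d^{1/3}$. Then $(1+X)/33\le p\le d^{1/3}$.

**Worst-case errors.** Let $X=\min\{\Lambda,d^{1/3}\}$. Since $K\le d/\alpha$, we have $2(p-1)\log K\le\frac1{16}\log\kappa$. The first bound follows.

**Unbiased errors.** Let $X=\min\{\Lambda,\Sigma,d^{1/3}\}$. Build the instance with error level $\eta=\alpha/(30dt^p)$ in place of $\alpha$. Now $K\le d/\eta\le d^{p+3}/\alpha$, so

$$2(p-1)\log K\le2(p-1)^2\log d+8(p-1)\log(d/\alpha)\le\tfrac12\log\kappa.$$

Given an algorithm for the uniform-noise oracle, simulate it from an $\eta$-oracle by converting each answer $g$ to $g+\alpha\|g\|\xi$. Write $v=\nabla f(x)$. If $v=0$, the true and simulated answers coincide. Otherwise they are uniform on two balls. Both balls have radius at most $\alpha\|v\|(1+\eta/\alpha)$, and both contain the ball of radius $\alpha\|v\|(1-2\eta/\alpha)$ around $v$. Their total variation distance is at most

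$$1-\Big(\frac{1-2\eta/\alpha}{1+\eta/\alpha}\Big)^d\le\frac{3d\eta}\alpha=\frac1{10t^p}.$$

Over at most $(t-1)^p/100$ queries, the two runs can be coupled to agree with probability at least $9/10$. By Proposition 3.4, there is a function on which the original algorithm succeeds with probability at most $1/5$. ∎

### A.6 Proof of Lemma 4.1

Translate so that $y=0$. Let $z$ minimize $\varphi=h+\frac\lambda2\|\cdot\|^2$, and put $D=\|z\|$. Then $\nabla h_\lambda(0)=\nabla h(z)=-\lambda z$. Strong convexity and smoothness of $\varphi$ give

$$\lambda D\le\|\nabla h(0)\|\le2Q\lambda D.$$

If $g_0=0$, then $D=0$ and the answer is exact. Otherwise, since $\eta\le1/2$, the radius $r$ of $S_0$ satisfies $D\le r\le6QD$. For $x\in S_0$,

$$\|\nabla h(x)\|\le\lambda D+Q\lambda\|x-z\|\le3Q\lambda r.\tag{5}$$

Consequently $\|e_k\|\le6Q\lambda r$.

**A certificate exists.** We claim that the weights in step 4 satisfy

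$$\max_{x\in S_0}\sum_kw_k\langle e_k,x_k-x\rangle\le12\theta Q\lambda r^2\le\eta^3Q\lambda D^2.\tag{6}$$

If some $e_k=0$, placing all the weight on that step gives the value zero. Otherwise Grünbaum's inequality gives $\operatorname{vol}(S_T)<\theta^d\operatorname{vol}(S_0)$. For each $x\in S_0$, the set $(1-\theta)x+\theta S_0\subseteq S_0$ is therefore not contained in $S_T$. So some point $(1-\theta)x+\theta x'$, with $x'\in S_0$, is removed by some cut $k$. For this $k$,

$$\langle e_k,x_k-x\rangle<\theta\langle e_k,x'-x\rangle\le12\theta Q\lambda r^2.$$

The minimax theorem now gives (6).

**The certificate locates $z$.** Let $r_k=\|x_k-z\|$. Strong convexity of $\varphi$ and the first inequality in (5) give

$$\langle e_k,x_k-z\rangle\ge\lambda r_k^2-\eta\lambda(D+Qr_k)r_k.$$

Put $\sigma^2=\sum_kw_kr_k^2$. Average with the weights $w_k$, and use (6) and $\sum_kw_kr_k\le\sigma$. This yields

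$$(1-\eta Q)\sigma^2-\eta D\sigma\le\eta Q\,(\eta D)^2.$$

If $\sigma\ge\eta D$, dividing by $\sigma$ gives $(1-\eta Q)\sigma\le(1+\eta Q)\eta D$. In every case, therefore,

$$\sigma\le\frac{1+\eta Q}{1-\eta Q}\,\eta D\le(1+4\eta Q)\,\eta D.$$

The returned vector differs from $-\lambda z$ by at most $\lambda\sigma$, which proves the error bound. Since $Q\le1/(2\eta)$, we have $T=O(d\log(1/\eta))$. ∎

### A.7 Proofs of Theorems 4.2 and 4.3 and Corollary 4.4

**Theorem 4.2.** Set $Q=\alpha^{-1/2}$, $p=\lceil\log\kappa/\log Q\rceil$ and $\lambda_j=L/Q^j$. The hypothesis gives $Q\ge12$ and $p\le\lceil\log_2\kappa\rceil$, and hence $\alpha Qp\le1/12$.

Let $h^0=f$, and let $h^j$ be the Moreau envelope of $h^{j-1}$ with parameter $\lambda_j$. Each $h^j$ is $\lambda_j$-smooth and has minimizer $x^*$. Lemma 4.1 provides an $\eta_j$-oracle for $h^j$, where $\eta_0=\alpha$ and $\eta_{j+1}=\eta_j(1+4\eta_jQ)$. By induction,

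$$\eta_j\le\alpha\exp(8\alpha Qj)\le2\alpha\qquad(0\le j\le p).$$

This also verifies the condition $\eta_jQ\le1/2$ at each stage. One query to $h^p$ costs at most $(Cd\log(1/\alpha))^p$ queries to $f$.

Since $\lambda_p\le\mu$, the strong convexity parameter $\mu_p$ of $h^p$ satisfies

$$\frac1{\mu_p}=\frac1\mu+\sum_{j=1}^p\frac1{\lambda_j}\le\frac3{\lambda_p}.$$

An inexact gradient step on $h^p$ with step size $1/\lambda_p$ therefore multiplies the distance to $x^*$ by at most $2/3+2\alpha\le3/4$. Starting at $0$, $O(\log(1/\varepsilon))$ steps suffice. ∎

**Theorem 4.3.** The lower bounds follow from Theorem 3.5, because $\Lambda\le\log_2\kappa\le d^{1/3}$.

For the upper bound on $N$, first suppose $\alpha>d^{-4}$. Then $\kappa\le d^{5\Lambda}$, and gradient descent suffices. Otherwise apply Theorem 4.2 with $\alpha'=\max\{\alpha,\kappa^{-4}\}\le d^{-4}$. Its hypothesis holds, and $\log(1/\alpha')=O(d)$. The exponent is $1$ if $\alpha'=\kappa^{-4}$, and at most $1+\frac52\Lambda$ if $\alpha'=\alpha$. In all cases a deterministic algorithm uses $d^{O(1+\Lambda)}$ queries.

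For an unbiased oracle, take this deterministic algorithm for error level $\eta$, with budget $n_\eta$. Answer each of its queries by averaging $\lceil3n_\eta\alpha^2/\eta^2\rceil$ samples. By Chebyshev's inequality and a union bound, all answers have relative error at most $\eta$ with probability at least $2/3$. The choice $\eta=\alpha$ costs $d^{O(1+\Lambda)}$ samples. The choice $\eta=d^{-\Sigma}$ has $\log\kappa/\log(d/\eta)\le\Sigma$, and costs $d^{O(1+\Sigma)}$ samples. ∎

**Corollary 4.4.** Suppose $b(\kappa)\ge c\log_2\kappa$ for all large $\kappa$. Theorem 4.2 with error level $\kappa^{-c}$ gives $O(d\log\kappa)^{\lceil2/c\rceil}$ queries for large $\kappa$, and gradient descent handles bounded $\kappa$. The averaging argument above extends the polynomial bound to unbiased oracles.

Conversely, suppose $b(\kappa)/\log\kappa\to0$ along some sequence $\kappa\to\infty$. Take $d=\lceil\log_2^3\kappa\rceil$. Both $\Lambda$ and $\Sigma$ tend to infinity, so both complexities are $d^{\omega(1)}$ by Theorem 4.3. Any fixed polynomial in $d$ and $\log\kappa$ is $d^{O(1)}$ along this sequence. ∎

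### A.8 Proof of Theorem 4.5

After step 1, we have $1/(3\kappa)\le\|x^*\|\le1$ and $\kappa^{-1}I\preceq H\preceq I$. Hence $\|W-W_0\|_F^2\le d+1$.

The determinant of the left block of $W_{k+1}$ is affine in $\theta_k$ and nonzero at $\theta_k=0$. At least one of the two allowed values therefore keeps it nonzero. Write $r_k=\nabla f(x_k)$ and $\tilde g_k=\theta_kg_k$. For either value,

$$\|\tilde g_k-r_k\|\le(\theta_k\alpha+1-\theta_k)\|r_k\|\le\sqrt\alpha\,\|r_k\|.$$

By the Sherman–Morrison formula and the matrix determinant lemma,

$$P_{k+1}^{-1}=P_k^{-1}+\Big(\frac1\alpha-1\Big)\frac{z_kz_k^\top}{\pi_k},\qquad\det P_{k+1}^{-1}=\frac{\det P_k^{-1}}\alpha.\tag{7}$$

Let $E_k=W-W_k$ and $V_k=\operatorname{tr}(E_kP_k^{-1}E_k^\top)$. We have $E_kz_k=r_k$ and $E_{k+1}z_k=r_k-\tilde g_k$. Expanding the update and using (7),

$$V_{k+1}=V_k+\frac{\|r_k-\tilde g_k\|^2-\|r_k\|^2}{\pi_k}+\Big(\frac1\alpha-1\Big)\frac{\|r_k-\tilde g_k\|^2}{\pi_k}\le V_k.$$

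By Cauchy–Schwarz, $\|r_k\|^2\le V_k\pi_k\le(d+1)\pi_k$.

Take $T=(d+1)J$ for an integer $J\ge1$. The arithmetic–geometric mean inequality and (7) give

$$(d+1)\alpha^{-J}\le\operatorname{tr}P_T^{-1}\le d+1+\frac1\alpha\sum_{k<T}\frac{\|z_k\|^2}{\pi_k}.$$

Some $k$ therefore has $\pi_k/\|z_k\|^2\le2J\alpha^{J-1}$. Since $\frac12\|r_k\|\le\|g_k\|\le\frac32\|r_k\|$, the returned point $\hat x$ satisfies

$$\|\nabla f(\hat x)\|\le\omega\,\|(\hat x,1)\|,\qquad\omega=3\sqrt{2(d+1)J\alpha^{J-1}}.$$

Strong convexity gives $\|\hat x-x^*\|\le\kappa\omega\,(2+\|\hat x-x^*\|)$. If $\omega\le\varepsilon/(12\kappa^2)$, then

$$\|\hat x-x^*\|\le4\kappa\omega\le\frac{\varepsilon}{3\kappa}\le\varepsilon\|x^*\|.$$

Because $J\alpha^{J/2}\le2$ for $\alpha\le1/2$, this condition on $\omega$ holds for some $J=O\big(1+\log(d\kappa/\varepsilon)/\log(1/\alpha)\big)$. ∎
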